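\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{Recurrence with convex level mappings is multiphase ranking
for one-rule binary CLP($\R$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study level mappings that are convex or concave on the whole space,
rather than affine. For a CLP($\R$) program made of one binary rule with
non-strict linear constraints, we show that a convex level mapping exists if
and only if a quasi-convex one does, if and only if the rule has a
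multiphase-linear ranking function. The least order of growth of a convex
level mapping is then a computable integer, at most the arity. Concave level
mappings prove no more than affine ones for such programs. With two rules,
the existence of a level mapping of any of these kinds is undecidable.
\end{abstract}

\noindent{\em Keywords:} constraint logic programming -- termination --
convexity -- decidability

\section{Introduction}

A level mapping proves that a logic program terminates by giving each ground
atom a value that drops at every call. With arbitrary level mappings the
method is complete~\citep{Bezem}. With affine ones it is incomplete, but
\citet{MS} showed that it can be carried out in polynomial time for
CLP($\R$).

A function is affine exactly when it is both convex and concave. Which
programs can be proved terminating if only one of the two properties is
kept? Neither class is described by finitely many parameters, so the usual
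approach of solving for the coefficients of a template does not apply.

We answer the question for \emph{loops}, that is, programs made of one binary
recursive rule whose constraint is a conjunction of non-strict linear
inequalities. As in the work just cited, a level mapping is real-valued on all
ground atoms. The answer is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
The loop has a level mapping that is & if and only if it\\
\hline
concave & has an affine level mapping\\
convex & has a multiphase-linear ranking function\\
quasi-convex & has a multiphase-linear ranking function\\
quasi-concave & terminates\\
\hline
\end{tabular}
\end{center}
The first and last lines are easy. The two middle lines are our main result.
Multiphase-linear ranking functions are tuples of affine functions that take
over from one another, and they were introduced as a convenient
template~\citep{LH}. It turns out that they handle exactly the loops that can
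be ranked by a single function with convex sublevel sets. No continuity,
definability or growth condition on this function is needed. By a recent
theorem of \citet{ZZG} on multiphase ranking, it follows that the existence of
such a function is coNP-complete.

We also determine how large a convex level mapping has to be. If a loop of
arity $n$ has one, then there is a computable integer $e\in\{1,\ldots,n\}$ such
that some convex level mapping grows like the $e$-th power of the norm, and
none grows more slowly. Finally, each of the four existence problems in the
table is undecidable for binary programs with two rules.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main}
contains the results. We compare them with earlier work in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

Constraints are conjunctions of linear equations and non-strict linear
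inequalities with rational coefficients, interpreted over $\R$. Our programs
have one user-defined predicate $p$, of arity $n\geq 1$, and we identify the
ground atom $p(x)$ with the column vector $x\in\R^n$. A \emph{transition} is a
pair $(x,x')$ such that some ground instance of a rule has head $p(x)$ and
has $p(x')$ in its body. A \emph{run} is a sequence of points in which
consecutive points form transitions. Its length is its number of
transitions.

\begin{definition}
A \emph{level mapping} is a function $\rho:\R^n\to\R$. A program $P$ is
\emph{recurrent} with respect to $\rho$ if every transition $(x,x')$ satisfies
\[ \rho(x)\geq\rho(x')+1 \quad\mbox{and}\quad \rho(x')\geq 0. \]
We then also say that $P$ \emph{has} the level mapping $\rho$. It is
\emph{alm-recurrent} if it has an affine level mapping.
\end{definition}

A program is \emph{terminating} if all its derivations from ground queries are
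finite, whatever the selection rule. This holds if and only if it has a level
mapping~\citep{Bezem,MS}. Clearly a program with an infinite run has none.

A \emph{loop} is a program consisting of one rule
\[ p(x)\leftarrow Ax+Bx'\geq b,\ p(x'), \]
where $A,B\in\Q^{m\times n}$, $b\in\Q^m$, and the constraint is satisfiable.
An equation counts as two inequalities. Facts could be added, as they give no
transitions. We write $D_k$ for the polyhedron of points that start a run of
length $k$. If the loop has the level mapping $\rho$, then $\rho\geq k$ on
$D_k$ for all $k\geq1$. For $I\subseteq\{1,\ldots,m\}$, a subscript $I$ selects
the rows or coordinates in $I$, and $P_I$ is the loop that keeps only the
inequalities in $I$.

For a column vector, $|x|$ is the largest absolute value of an entry. For a
row vector, $|a|$ is the sum of the absolute values of the entries. Thus the
maximum of $ax$ on the cube $|x|\leq r$ is $r|a|$. The column vector of ones is
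$\one$. A function $\rho$ is \emph{quasi-convex} if all the sets
$\{x\mid\rho(x)<t\}$ are convex, and \emph{quasi-concave} if $-\rho$ is
quasi-convex. We put
\[ \hat\rho(r)=\sup\{\rho(x)\mid |x|\leq r\}. \]
For quasi-convex $\rho$ this supremum is attained at a vertex of the cube, so
it is finite.

\begin{definition}
A \emph{multiphase-linear ranking function} of depth $d\geq1$ is a tuple
$(\varphi_1,\ldots,\varphi_d)$ of affine functions such that for every
transition $(x,x')$ there is an $i$ with $\varphi_i(x)\geq0$,
$\varphi_j(x)\leq 0$ for $j<i$, and $\varphi_j(x)-\varphi_j(x')\geq1$ for
$j\leq i$. A loop is \emph{multiphase} if it has such a tuple, of any depth.
\end{definition}

\citet{BG} proved that a loop is multiphase if and only if it has a
\emph{nested} tuple. This means that all transitions satisfy
$\varphi_d(x)\geq0$ and $\varphi_i(x)-\varphi_i(x')+\varphi_{i-1}(x)\geq1$ for
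$1\leq i\leq d$, where $\varphi_0=0$. Equivalently, for some $d\geq 1$ there are
affine functions $g_0,\ldots,g_{d+1}$ such that, on all transitions,
\begin{equation}\label{eq:nested}
g_0=0,\qquad g_{d+1}=-1,\qquad
g_j(x)+g_{j+1}(x)\geq g_j(x')\quad(0\leq j\leq d).
\end{equation}
Indeed, for $1\leq j\leq d$ take $g_j=\varphi_{d+1-j}$ in one direction and
$\varphi_{d+1-j}=g_j+1$ in the other.

We use Farkas' lemma, the Smith normal form and basic facts on
polyhedra~\citep{Schrijver} freely. We also need Bernstein's theorem: a
polynomial that is positive on $[0,R]$ is, for every large enough $N$, a
non-negative combination of the polynomials $z^j(R-z)^{N-j}$,
$0\leq j\leq N$ \citep[see][]{PR}.

\section{Convex-recurrent programs}
\label{sec:main}

\begin{definition}
A program is \emph{convex-recurrent} if it has a convex level mapping.
\end{definition}

\begin{example}\label{ex:phases}
The loop
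\[ p(x,y)\leftarrow x\geq0,\ x'=x+y,\ y'=y-1,\ p(x',y') \]
has the convex level mapping $x+(y^2+3y)/2+3$, which drops by exactly $1$ on
every transition. We shall see in Example~\ref{ex:growth} that quadratic growth
cannot be avoided. In particular, the loop is not alm-recurrent.
\end{example}

Before turning to convexity, we dispose of the concave side.

\begin{theorem}\label{thm:concave}
A loop has a concave level mapping if and only if it is alm-recurrent. It has a
quasi-concave level mapping if and only if it is terminating.
\end{theorem}

\begin{proof}
Let $X'$ be the polyhedron of all $x'$, and $Y$ that of all $x'-x$, as $(x,x')$
ranges over the transitions. Let $Z$ be the recession cone of $X'$. Suppose that
the loop has a concave level mapping $\rho$ and that $y=x'-x$ lies in $Z$ for
some transition. The function $t\mapsto\rho(x'+ty)$ is concave on $\R$ and
non-negative for $t\geq0$, so it is non-decreasing. This gives
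$\rho(x)\leq\rho(x')$, a contradiction. Hence the polyhedra $Y$ and $Z$ are
disjoint, and some linear function is at most $-1$ on $Y$ and non-negative
on $Z$. It is bounded below on $X'$, so adding a constant makes it an affine
level mapping for the loop.

If the loop is terminating, it has a level mapping, so
$\max\{k\mid x\in D_k\}$ is finite for every $x$. The loop is recurrent with
respect to this function, whose superlevel sets are the convex sets $D_k$. The
converse implications are immediate.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
For a loop $P$, the following are equivalent:
\begin{enumerate}
\item $P$ is convex-recurrent;
\item $P$ has a quasi-convex level mapping;
\item $P$ is multiphase.
\end{enumerate}
\end{theorem}

The difficult implication leads from 2 to 3. From the level mapping we extract
an infinite sequence of Farkas multipliers (Lemmas~\ref{lem:step}
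and~\ref{lem:chain}). We show that its generating series converges on $[0,1)$,
and we replace the series by a polynomial
(Lemmas~\ref{lem:generators}--\ref{lem:glue}). The phases are then read off
the Bernstein coefficients of this polynomial (Lemma~\ref{lem:build}).

Fix a loop $P$. A \emph{chain} is a sequence $\mu_0,\mu_1,\ldots$ of
non-negative row vectors in $\R^m$ such that
\begin{equation}\label{eq:chain}
\mu_0B=0,\qquad \mu_kA+\mu_{k+1}B=0\quad(k\geq0).
\end{equation}
With $L(z)=zA+B$ and $M(z)=\sum_k\mu_kz^k$, these equations say that
$M(z)L(z)=0$. The \emph{support} of the chain is the set of coordinates at which
some $\mu_k$ is non-zero. To a chain we associate
\[ a_0=0,\qquad a_{k+1}=\mu_kA,\qquad h_k=\sum_{j<k}\mu_jb,\qquad
f_k(x)=a_kx-h_k. \]
Then (\ref{eq:chain}) amounts to $\mu_kB=-a_k$ for all $k$, and we have
\begin{equation}\label{eq:step}
f_0=0,\qquad f_{k+1}(x)-f_k(x')=\mu_k(Ax+Bx'-b).
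\end{equation}

\begin{lemma}\label{lem:step}
There is a constant $C\geq1$, depending only on $P$, with the following property.
Let $\sigma:\R^n\to\R\cup\{+\infty\}$ be convex, and finite in a neighbourhood
of some point of $D_1$. Suppose that $ax'-h\leq\sigma(x)$ for all transitions
$(x,x')$. Then there is a row vector $\mu\geq0$ such that
\[ \mu B=-a,\qquad \mu Ax-h-\mu b\leq\sigma(x)\ \mbox{ for all }x,\qquad
|\mu|\leq C(|\mu A|+|\mu B|). \]
\end{lemma}

\begin{proof}
The infimum of $\sigma(x)-ax'+h$ subject to $Ax+Bx'\geq b$ is non-negative. The
constraints are affine, and some feasible point is interior to the domain of the
objective. Hence Lagrange multipliers exist~\citep[Theorem~28.2]{Rock}: for some
$\mu\geq0$,
\[ \sigma(x)-ax'+h\geq\mu(Ax+Bx'-b)\quad\mbox{for all }x,x'\in\R^n. \]
As $x'$ is arbitrary, the first two assertions follow.

They remain true if we replace $\mu$ by a maximiser of $\nu b$ subject to
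$\nu\geq0$, $\nu A=\mu A$ and $\nu B=\mu B$. This linear program is bounded,
because $\nu b\leq\mu(Ax+Bx')$ for any transition. It has an optimal vertex,
whose non-zero coordinates select linearly independent rows of $(A\ B)$. Such a
vertex is the image of $(\mu A,\mu B)$ under one of finitely many linear maps
depending only on $P$. This gives $C$.
\end{proof}

We call a chain \emph{slow} if
\begin{itemize}
\item[(S1)] $|\mu_k|\leq C(|a_k|+|a_{k+1}|)$ for all large $k$, and
\item[(S2)] for every $r>0$, we have $r|a_k|<h_k$ for all large $k$.
\end{itemize}
Put $C'=C|b|$. Whenever the inequality in (S1) holds, we have
\begin{equation}\label{eq:increment}
|h_{k+1}-h_k|\leq C'(|a_k|+|a_{k+1}|).
\end{equation}

\begin{lemma}\label{lem:chain}
If $P$ has a quasi-convex level mapping $\rho$, then it has a slow chain. If
$\rho$ is convex and non-negative, the chain can be chosen so that
$f_k+k\leq\rho$ and the inequality in {\rm(S1)} hold for all $k$.
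\end{lemma}

\begin{proof}
Let $\rho$ first be convex and non-negative, so that $f_0\leq\rho$. If
$f_k+k\leq\rho$, then $f_k(x')\leq\rho(x)-k-1$ on transitions.
Lemma~\ref{lem:step} with $\sigma=\rho-k-1$ provides $\mu_k$ such that
$f_{k+1}+k+1\leq\rho$. The resulting chain satisfies
$r|a_k|-h_k+k\leq\hat\rho(r)$, which implies (S2).

Now let $\rho$ be only quasi-convex, and put $S_k=\{x\mid\rho(x)<k\}$ for
$k\geq1$. This set is convex, is disjoint from $D_k$, and contains the cube
$|x|\leq r$ once $k>\hat\rho(r)$. A transition from $S_{k+1}$ ends in $S_k$.
Choose $r_0>C'$ such that the open cube $|x|<r_0$ meets $D_1$, and an integer
$l>\hat\rho(r_0)$.

There is an affine function $f$ with $f\geq0$ on $D_l$, $f\leq0$ on $S_l$ and
$f(0)<0$. If $D_l$ is empty, take $f=-1$. Otherwise take a non-constant
separating function; then $f(0)<0$ because $0$ is interior to $S_l$. In both
cases Farkas' lemma, applied to the system describing the runs
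$x_l,\ldots,x_0$, gives an identity
\[ f(x_l)=\kappa+\sum_{j<l}\mu_j(Ax_{j+1}+Bx_j-b) \]
with $\kappa\geq0$ and $\mu_j\geq0$. Comparing coefficients, we see that
$\mu_0,\ldots,\mu_{l-1}$ satisfy the equations (\ref{eq:chain}) that involve only
them, and that $f=\kappa+f_l$. So $f_l\leq0$ on $S_l$ and $h_l>0$.

Suppose that $k\geq l$ and $f_k\leq0$ on $S_k$. Apply Lemma~\ref{lem:step} to
$f_k$ and to the function $\sigma$ that is $0$ on $S_{k+1}$ and $+\infty$
elsewhere. We obtain $\mu_k$ such that $f_{k+1}\leq0$ on $S_{k+1}$. This defines
a chain satisfying (S1), and
\begin{equation}\label{eq:weak}
r|a_k|\leq h_k\quad\mbox{whenever $k\geq l$ and $k>\hat\rho(r)$.}
\end{equation}
By (\ref{eq:increment}), for $k\geq l$ we have
$|h_{k+1}-h_k|\leq(C'/r_0)(h_k+h_{k+1})$. As $C'/r_0<1$, the inequality $h_k>0$
implies $h_{k+1}>0$. Thus $h_k>0$ for all $k\geq l$, and (S2) follows from
(\ref{eq:weak}) with $2r$ in place of $r$.
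\end{proof}

We now pass from series to polynomials. A \emph{multiplier} is a row vector
$U\in\R[z]^m$ such that $U(z)L(z)=0$. It is \emph{supported in} $I$ if $U_i$ is
the zero polynomial for all $i\notin I$. It is \emph{$I$-positive} on a set
$J\subseteq\R$ if, moreover, $U_i(z)>0$ for all $i\in I$ and $z\in J$.

\begin{lemma}\label{lem:generators}
There are intervals $J_0=(0,\delta)$ and $J_1=(1-\delta,1)$, with $0<\delta<1$,
and computable finite sets $\W_0$ and $\W_1$ of rational multipliers of degree at
most $n$, such that the following holds for $\tau=0,1$.
\begin{enumerate}
\item If $W\in\W_\tau$, then $W(\tau)\neq0$, and each coordinate of $W$ is either
the zero polynomial or positive on $J_\tau$.
\item If $z\in J_\tau$, then every $\mu\geq0$ with $\mu L(z)=0$ is a non-negative
combination of the vectors $W(z)$ with $W\in\W_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta$ so that every minor of $L$ is either the zero polynomial or has
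no root in $J_0\cup J_1$. For $z\in J_\tau$, a set of rows of $L(z)$ is then
dependent if and only if the same rows of $L$ are dependent over the field of
rational functions.

The cone $\{\mu\geq0\mid\mu L(z)=0\}$ is generated by its extreme rays, whose
supports are minimal dependent sets of rows. Such a set has $s\leq n+1$ rows and
carries one linear relation up to a scalar. By Cramer's rule, the coefficients
of this relation can be taken to be signed minors of order $s-1$ (equal to $1$ if
$s=1$). These are polynomials of degree at most $n$, of constant sign on
$J_\tau$. Keep the relations whose coefficients all have the same sign, and make
this sign positive. Finally, divide each of them by the largest possible power
of $z$ if $\tau=0$, or of $1-z$ if $\tau=1$.
\end{proof}

Let $\W_\tau(I)$ consist of the members of $\W_\tau$ that are supported in $I$. If
the vector $\mu$ in item~2 vanishes outside $I$, then only members of
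$\W_\tau(I)$ can occur in the combination with a positive coefficient.

\begin{definition}\label{def:admissible}
A set $I\subseteq\{1,\ldots,m\}$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] for every $t\in(0,1)$, some multiplier is $I$-positive at $t$, and
\item[(A2)] $W(1)b>0$ for some $W\in\W_1(I)$.
\end{itemize}
\end{definition}

Let $I$ be admissible. By (A1) and Lemma~\ref{lem:generators}, the sum of the
members of $\W_\tau(I)$ is $I$-positive on $J_\tau$. So for $i\in I$ we may
define $o_i(I)$ as the least order of vanishing at $z=1$ of a non-zero
polynomial $W_i$ with $W\in\W_1(I)$. We put
\[ e(I)=\max\bigl(1,\ \max_{i\in I}o_i(I)\bigr). \]
The degree bound in Lemma~\ref{lem:generators} gives $1\leq e(I)\leq n$.

\begin{lemma}\label{lem:admissible}
Consider a slow chain with support $I$. Then $M(z)$ converges for $|z|<1$, the
loop $P_I$ has no infinite run, and $I$ is admissible.
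\end{lemma}

\begin{proof}
Let $r>C'$. By (\ref{eq:increment}) and (S2), for large $k$ we have $h_k>0$ and
$h_{k+1}/h_k\leq(r+C')/(r-C')$. As $r$ is arbitrary, $h_k=O(\lambda^k)$ for every
$\lambda>1$. By (S2) and (S1) the same bound holds for $a_k$ and $\mu_k$, so
$M(z)$ converges for $|z|<1$.

If $x$ starts an infinite run of $P_I$, then (\ref{eq:step}) gives $f_k(x)\geq0$
for all $k$. This contradicts (S2) with $r>|x|$. In particular $I$ is not empty.

To prove (A1), write $L_I=E\Delta F$ in Smith normal form. Here $E$ and $F$ are
invertible over $\Q[z]$, and $\Delta$ is diagonal with exactly its first $q$ rows
non-zero. The last $|I|-q$ rows of $E^{-1}$, padded with zeros, are multipliers.
From $M_IE\Delta=0$ we see that the first $q$ coordinates of $M_IE$ vanish
identically. Hence $M_I=(M_IE)E^{-1}$ is a combination of those last rows, with
coefficients analytic for $|z|<1$. Replacing the coefficients by their values at
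$t\in(0,1)$ gives a multiplier $U$, supported in $I$, with $U(t)=M(t)$. It is
$I$-positive at $t$, because the $\mu_k$ are non-negative and $I$ is their
support.

Suppose finally that (A2) fails. For $W\in\W_1(I)$ we then have $W(1)b\leq0$,
while $W(1)\one>0$. So there is a constant $c$ such that
$W(z)\bigl(b-c(1-z)\one\bigr)\leq0$ for all these $W$ and all $z<1$ close to $1$.
By Lemma~\ref{lem:generators} and Farkas' lemma, for each such $z$ the system
\begin{equation}\label{eq:system}
L_I(z)X\geq b_I-c(1-z)\one
\end{equation}
has a solution $X\in\R^n$. One solution is obtained by setting some coordinates to
zero and solving a non-singular square subsystem as equations. This leaves
finitely many formulas, each rational in $z$. One of them, say $X(z)$, satisfies
(\ref{eq:system}) along a sequence of points tending to $1$ from below, and
therefore for all $z<1$ close to $1$.

Let $\tilde X(z)$ be the principal part of $X(z)/(1-z)$ at $z=1$. It is a finite
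combination of negative powers of $1-z$, so $\tilde X(z)=\sum_{k\geq0}x_kz^k$ with
$x_k$ polynomial in $k$. As $z$ tends to $1$ from below,
\begin{align*}
\sum_{k\geq0}(A_Ix_k+B_Ix_{k+1}-b_I)z^{k+1}
&=L_I(z)\tilde X(z)-B_Ix_0-\frac{z\,b_I}{1-z}\\
&=\frac{L_I(z)X(z)-b_I}{1-z}+O(1),
\end{align*}
and by (\ref{eq:system}) each coordinate of this expression is bounded below.
Each coordinate of $A_Ix_k+B_Ix_{k+1}-b_I$ is a polynomial in $k$. If its leading
coefficient were negative, the corresponding series would tend to $-\infty$. So
all these polynomials are eventually non-negative, and a tail of $(x_k)$ is an
infinite run of $P_I$. We have already excluded this.
\end{proof}

\begin{lemma}\label{lem:glue}
If $I$ is admissible, there is a multiplier $U$ that is $I$-positive on $(0,1)$,
satisfies $U(1)b>0$, and is such that $U_i$ vanishes to order $o_i(I)$ at $z=1$
for each $i\in I$.
\end{lemma}

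\begin{proof}
We first glue two multipliers. Let $0<\alpha<\beta<1$. Let $U$ be $I$-positive on
$(0,\beta]$ and let $V$ be $I$-positive on $J$, where $J$ is either $[\alpha,1)$
or $[\alpha,\gamma]$ with $\beta<\gamma<1$. Pick $\xi\in(\alpha,\beta)$. We claim
that for large $N$ the multiplier
\[ H(z)=\Bigl(\frac{1-z}{1-\xi}\Bigr)^NU(z)+\Bigl(\frac z\xi\Bigr)^NV(z) \]
is $I$-positive on $(0,\beta]\cup J$. On $(0,1)$ it is a positive multiple of
$U+\theta^NV$, where $\theta(z)=z(1-\xi)/(\xi(1-z))$. On $[\alpha,\beta]$ there is
nothing to prove. There are $\kappa>0$ and $q$ such that, for all $i\in I$,
\begin{align*}
U_i(z)&\geq\kappa z^q, & \theta(z)&\leq\theta(\alpha)\,\frac z\alpha
&&\mbox{on }(0,\alpha],\\
V_i(z)&\geq\kappa(1-z)^q, & \frac1{\theta(z)}&\leq\frac1{\theta(\beta)}\,
\frac{1-z}{1-\beta} &&\mbox{on }J\cap[\beta,1).
\end{align*}
Now $\theta(\alpha)<1<\theta(\beta)$, and $U$ and $V$ are bounded on $[0,1]$. So
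for large $N\geq q$ we have $\theta^N|V_i|<U_i$ on the first interval and
$|U_i|<\theta^NV_i$ on the second. This proves the claim.

Let $\beta^*$ be the supremum of the $\beta<1$ such that some multiplier is
$I$-positive on $(0,\beta]$. The sum of the members of $\W_0(I)$ shows that
$\beta^*>0$. If $\beta^*<1$, then (A1) gives a multiplier that is $I$-positive on
a neighbourhood of $\beta^*$, and gluing takes us beyond $\beta^*$. Hence
$\beta^*=1$.

Let $V$ be the multiplier $W$ of (A2) plus a small positive multiple of the sum
of the members of $\W_1(I)$. Then $V$ is $I$-positive on $J_1$ and $V(1)b>0$.
Since all summands are non-negative on $J_1$, the order of $V_i$ at $1$ is
$o_i(I)$. Take $\alpha<\beta$ in $J_1$, and glue $V$ to a multiplier that is
$I$-positive on $(0,\beta]$, with $N>n$. The result $H$ satisfies
$H(1)=\xi^{-N}V(1)$, and its coordinates have the same orders at $1$ as those
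of $V$.
\end{proof}

\begin{lemma}\label{lem:build}
If $I$ is admissible, then $P$ is multiphase, and $P$ has a non-negative convex
level mapping $\rho$ with $\hat\rho(r)=O(r^{e(I)})$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Take $U$ from Lemma~\ref{lem:glue}, scaled so that $U(1)b=1$. For $i\in I$ write
$U_i=z^{s_i}(1-z)^{o_i(I)}u_i$, where the polynomial $u_i$ is positive on $[0,1]$.
By Bernstein's theorem, for some $d\geq1$,
\[ U(z)=\sum_{j=0}^d\nu_jz^j(1-z)^{d-j}\quad\mbox{with }\nu_j\geq0. \]
Note that $\nu_d=U(1)$ and $L(z)=z(A+B)+(1-z)B$. The polynomials
$z^j(1-z)^{d+1-j}$ are linearly independent, so $UL=0$ gives
\[ \nu_0B=0,\qquad \nu_{j-1}(A+B)+\nu_jB=0\quad(1\leq j\leq d),\qquad
\nu_d(A+B)=0. \]
Put $g_0=0$ and $g_{j+1}(x)=\nu_j(A+B)x-\nu_jb$ for $0\leq j\leq d$. Then
$g_{d+1}=-1$, and for $j\leq d$ the linear part of $g_j$ is $-\nu_jB$. Therefore
\[ g_j(x)+g_{j+1}(x)-g_j(x')=\nu_j(Ax+Bx'-b), \]
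and (\ref{eq:nested}) holds.

For the second assertion, let $e=e(I)$ and choose $R>1$ such that all the $u_i$
are positive on $[0,R]$. By Bernstein's theorem, for large $N$ each
$u_i/(R-z)^N$ is a non-negative combination of powers of $z/(R-z)$. As
$o_i(I)\leq e$, the Taylor coefficients $\mu_k$ of
\[ M(z)=\frac{U(z)}{(1-z)^e(R-z)^N} \]
are non-negative, so they form a chain. The only pole of $M$ with $|z|<R$ is
$z=1$. Thus $\mu_k=k^{e-1}(\kappa U(1)+o(1))$ for some $\kappa>0$, whence
$a_k=O(k^{e-1})$ and $h_k\sim\kappa k^e/e$. Scale the chain so that
$h_k\sim3k^e$. Then, for some constant $K$ and all $k\geq1$,
\[ f_k(x)+k\ \leq\ k^{e-1}(K|x|-k)+K\ \leq\ K^e|x|^e+K. \]
So $\rho=\sup_{k\geq0}(f_k+k)$ is finite and convex, and $\hat\rho(r)=O(r^e)$. It
is non-negative because $f_0=0$. On a transition, (\ref{eq:step}) gives
$\rho(x)\geq\sup_k(f_{k+1}(x)+k+1)\geq\rho(x')+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
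Clearly 1 implies 2. By Lemmas~\ref{lem:chain}, \ref{lem:admissible}
and~\ref{lem:build}, 2 implies 3. Assume 3, take $g_0,\ldots,g_{d+1}$ as in
(\ref{eq:nested}), and put $G_k=\sum_{j=0}^{d+1}\binom kj g_j$. Then $G_0=0$, and
on a transition Pascal's rule gives
\[ G_{k+1}(x)=\sum_{j=0}^d\binom kj\bigl(g_j(x)+g_{j+1}(x)\bigr)-\binom k{d+1}
\ \geq\ G_k(x'). \]
For fixed $x$, the expression $G_k(x)+k$ is a polynomial in $k$ of degree
$d+1\geq2$ with negative leading coefficient. So $\sup_{k\geq0}(G_k+k)$ is finite
everywhere. As in the previous proof, it is a convex level mapping for $P$.
\end{proof}

\citet{ZZG} proved that deciding whether a loop over $\R$ is multiphase, given
$A$, $B$ and $b$, is coNP-complete. Theorem~\ref{thm:main} therefore has the
following consequence.

\begin{corollary}
Deciding whether a loop has a convex level mapping, or a quasi-convex one, is
coNP-complete.
\end{corollary}

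\begin{example}\label{ex:ratio}
The following terminating loop goes back to \citet{LH}:
\[ p(x,y)\leftarrow x\geq y,\ y\geq1,\ x'=2x,\ y'=3y,\ p(x',y'). \]
In a multiplier, let $u$ be the coordinate of $x-y\geq0$ and let $w$ be the
difference of the two coordinates of $2x-x'=0$. The first column of $L$ gives
$zu+(2z-1)w=0$, so $u(1/2)=0$. Hence no admissible set contains the inequality
$x\geq y$. Without it the loop has an infinite run. By Lemmas~\ref{lem:chain}
and~\ref{lem:admissible}, there is no quasi-convex level mapping.

On the other hand, $9x^3/y^2$ is convex and positive on the open positive
quadrant, and it drops by at least $1$ on every transition. So it matters in
Theorem~\ref{thm:main} that a level mapping is defined on all ground atoms.
\end{example}

The admissible sets also tell us exactly how fast a convex level mapping must
grow.

\begin{theorem}\label{thm:growth}
Let $P$ be a convex-recurrent loop of arity $n$. There is an integer
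$e\in\{1,\ldots,n\}$, computable from $P$, such that as $r\to\infty$:
\begin{enumerate}
\item some non-negative convex level mapping $\rho$ for $P$ satisfies
$\hat\rho(r)=O(r^e)$;
\item every convex level mapping $\rho$ for $P$ satisfies
$\hat\rho(r)=\Omega(r^e)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissible sets exist by Lemmas~\ref{lem:chain} and~\ref{lem:admissible}. Let $e$
be the least value of $e(I)$ on them. Item~1 follows from Lemma~\ref{lem:build}.

For item~2 we may replace $\rho$ by $\max(\rho,0)$, which does not change
$\hat\rho(r)$ for large $r$. Take the chain given by the second part of
Lemma~\ref{lem:chain}. Its support $I$ is admissible, and
$r|a_k|\leq h_k+\hat\rho(r)$ for all $k$ and $r$. Let $1/2\leq z<1$. We have
\[ |M(z)|=\sum_k|\mu_k|z^k\leq3C\sum_k|a_k|z^k,\qquad
\sum_kh_kz^k=\frac{zM(z)b}{1-z}. \]
Multiplying the inequalities $r|a_k|\leq h_k+\hat\rho(r)$ by $(1-z)z^k$ and adding
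them, we get
\[ \frac{r(1-z)}{3C}\,|M(z)|\leq|b|\,|M(z)|+\hat\rho(r). \]
Given a large $r$, define $z$ by $r(1-z)=3C(|b|+1)$. Then
$|M(z)|\leq\hat\rho(r)$.

By Lemma~\ref{lem:generators}, $M(z)=\sum_W\lambda_WW(z)$, where $W$ ranges over
$\W_1(I)$ and $\lambda_W\geq0$. We have $|M(z)|=\sum_W\lambda_W|W(z)|$, and each
$|W(z)|$ has a positive limit at $z=1$. Consequently there is a constant $K$ such
that, for $i\in I$ and $z$ close to $1$,
\[ 0<M_i(1/2)\leq M_i(z)\leq K(1-z)^{o_i(I)}|M(z)|. \]
Thus $\hat\rho(r)=\Omega(r^{o_i(I)})$ for every $i\in I$. Also
$\hat\rho(r)=\Omega(r)$, because a non-constant convex function lies above a
non-constant affine one. Hence $\hat\rho(r)=\Omega(r^{e(I)})$, and $e(I)\geq e$.

To compute $e$, it suffices to decide admissibility. Condition (A2) is checked on
$\W_1$. The Smith normal form gives, as in Lemma~\ref{lem:admissible}, finitely
many rational multipliers that generate over $\R[z]$ all the multipliers supported
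in $I$. Condition (A1) says that for every $t\in(0,1)$ some real combination of
their values at $t$ is positive on $I$. This is a first-order sentence over the
reals, so it can be decided~\citep{Tarski}.
\end{proof}

\begin{example}\label{ex:growth}
The bound $e\leq n$ is attained for every $n$. Consider the loop with the
constraint
\[ x_1\geq0,\qquad x_i+x_{i+1}-x_i'=0\quad(1\leq i<n),\qquad x_n-x_n'=1. \]
For $n=2$ this is Example~\ref{ex:phases}. It satisfies (\ref{eq:nested}) with
$d=n$ and $g_j=x_j$ for $1\leq j\leq n$. In a multiplier $U$, let $w_0$ be the
coordinate of $x_1\geq0$ and let $w_i$ be the difference of the two coordinates of
the $i$-th equation. Then $zw_{i-1}=(1-z)w_i$ for $1\leq i\leq n$, so
$z^nw_0=(1-z)^nw_n$. Moreover $U(1)b=w_n(1)$. By (A2), every admissible set
contains the inequality $x_1\geq0$. Since $w_0$ is always divisible by $(1-z)^n$,
we get $e=n$.
\end{example}

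Alm-recurrence remains decidable in polynomial time for any number of rules and
of body atoms~\citep{MS}. The larger classes behave quite differently.

\begin{theorem}\label{thm:undecidable}
For each of the four properties convex, quasi-convex, concave and quasi-concave,
it is undecidable whether a binary CLP($\R$) program with one predicate and two
rules has a level mapping with that property. For the first two properties, the
problem is also undecidable for a single rule with two body atoms.
\end{theorem}

\begin{proof}
We reduce from emptiness of probabilistic automata over two letters. An instance
consists of rational column-stochastic matrices $\Pi_1,\Pi_2$ of order $\ell$, a
rational probability vector $u$, a row vector $v\in\{0,1\}^\ell$ and a rational
$\lambda\in[0,1]$. It is undecidable whether some word $j_1\cdots j_t$ is
\emph{accepted}, meaning that $v\Pi_{j_t}\cdots\Pi_{j_1}u>\lambda$
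\citep{Paz,BC}.

Write $x\in\R^{3\ell}$ in three blocks as $(x^0,x^1,x^2)$. Define
column-stochastic matrices $T_0,T_1$ and row vectors $c_0,c_1$ by
\begin{align*}
T_0x&=\bigl(\Pi_1x^0+\Pi_2x^1+(\one^Tx^2)u,\ 0,\ 0\bigr), &
c_0x&=(v-\lambda\one^T)x^2,\\
T_1x&=(0,\ x^0,\ x^1+x^2), & c_1x&=0.
\end{align*}
We say that reading the bit $i$ at $x$ earns the reward $c_ix$ and leads to
$T_ix$. The total reward of a bit string $w$ is $c_wx$, where $c_\varepsilon=0$ for
the empty string and $c_{iw}=c_i+c_wT_i$. The programs $P^+$ and $P^-$ each have
one rule for $i=0$ and one for $i=1$:
\[ \begin{array}{ll}
P^+: & p(x,s)\leftarrow x\geq0,\ s\geq0,\ x'=T_ix,\ s'=s-1+c_ix,\ p(x',s').\\[2pt]
P^-: & p(x,s)\leftarrow x'\geq0,\ s'\geq0,\ x=T_ix',\ s'=s-1+c_ix',\ p(x',s').
\end{array} \]

Suppose that some word is accepted. Encode its letters $1$ and $2$ by the strings
$0$ and $10$, and append $110$. The resulting string leads from $(u,0,0)$ back to
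itself with a positive reward. After scaling this vector, the reward exceeds the
length of the string. The program $P^+$ can follow this cycle forwards and $P^-$
can follow it backwards, and $s$ increases over each round. If $s$ is large
initially, we get an infinite run. So neither program has any level mapping.

Suppose now that no word is accepted. Starting from a unit vector, all the mass
lies in a single block at every step. Call a step a \emph{restart} if it reads $0$
while the mass is in the last block. Only restarts earn a reward, and this reward
lies in $[-1,1]$. A restart leads to $(u,0,0)$, so every later restart earns at
most $0$. Hence all entries of every $c_w$ are at most $1$.

Two unit vectors that read the same string are in the same block after the first
$0$, and they coincide after the next restart. Their rewards can differ at these
two steps only. So any two entries of $c_w$ differ by at most $4$. It follows that
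\[ V(x)=\sup\{c_wx\mid c_w\mbox{ has a non-negative entry}\} \]
is a supremum over a bounded set of vectors, and thus a finite convex function on
$\R^{3\ell}$. For $x\geq0$, the omitted strings satisfy
$c_wx\leq0=c_\varepsilon x$, so $V(x)$ is the supremum over all strings. Therefore
\[ 0\leq V(x)\leq\one^Tx,\qquad V(x)\geq c_ix+V(T_ix)\qquad(x\geq0,\ i=0,1). \]
On a transition of $P^+$, the function $s+1+V(x)$ starts at a value at least $1$
and drops by at least $1$. So it is a convex level mapping for $P^+$. On a
transition of $P^-$, the mass $\one^Tx$ is unchanged, so the function
$s+\one^Tx-V(x)$ drops by at least $1$ and ends at a non-negative value. So it is a
concave level mapping for $P^-$.

This proves the first assertion. The two rules of $P^+$ have the same guard and
total updates, so they can be merged into one rule with two body atoms and the
same transitions. This proves the second.
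\end{proof}

\section{Related Works}
\label{sec:related}

The use of linear programming duality to find affine level mappings is due to
\citet{SVG}, and was extended to CLP($\R$) by \citet{MS}. A chain applies this
duality infinitely many times, with a new affine function at each step.

Multiphase and nested ranking functions were proposed as templates by
\citet{LH}. The eventual linear ranking functions of \citet{BM} are a two-phase
precursor. \citet{BG} proved that the two templates are equivalent for loops, and
\citet{BDG} characterised multiphase loops by an operator on transition
polyhedra. The existence problem without a bound on the depth was settled only
recently, by \citet{Genaim} for affine updates and by \citet{ZZG} in general. Our
complexity statement rests on the latter result. Genaim also shows that the least
depth can be exponential in the size of a loop with two variables, whereas the
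exponent in Theorem~\ref{thm:growth} never exceeds the arity.

\citet{KOW} proved that the existence of an infinite run of a loop over $\R$ is
decidable. They also give a complete class of ranking functions, built from ratios
of affine functions on an ordered partition of the space. Example~\ref{ex:ratio}
shows that such a ranking cannot in general be replaced by a quasi-convex level
mapping, and Theorem~\ref{thm:main} says exactly when it can. All these works, like
those surveyed by \citet{BGOW}, deal with ranking functions of a prescribed
syntactic form. We know of no earlier characterisation of the loops that have an
arbitrary convex or quasi-convex ranking function, and of no result on the growth of
such functions. Convex Lyapunov functions for convex processes are studied in
control theory~\citep{Goebel}, where the property of interest is stability.

Several of our tools have precedents. The termination certificates of
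\citet{KOW} are lists of non-negative multipliers attached to intervals of growth
rates, and the same paper has a linear programming test for polynomial runs that is
close in purpose to our condition (A2). According to the account in
\citet{Genaim}, the result of \citet{ZZG} is obtained through polynomial
certificates. We therefore claim no priority for the idea of certifying multiphase
ranking by a polynomial multiplier. Lemma~\ref{lem:glue} is a one-variable
local-to-global principle for positive elements of a module, in the spirit of
\citet{EMT}. Restarting a probabilistic automaton, as in
Theorem~\ref{thm:undecidable}, is a device used by \citet{BT} for products of
matrices.

\section{Conclusion}
\label{sec:conclusion}

We have separated the two halves of affinity for level mappings. For one binary
rule over the reals with non-strict linear constraints, concavity adds nothing,
while convexity and quasi-convexity both give exactly the multiphase loops. The best
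convex level mapping then has an integer order of growth, bounded by the arity. A
second rule makes the existence problems undecidable. Our proofs use real states and
level mappings that are finite on the whole space. We leave open the corresponding
characterisations for CLP($\mathbb{N}$), and for functions that are required to be
convex only on a given polyhedron.

\end{document}
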